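# Persistence, Not Diversity: When InfoNCE Recovers Latent Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning recovers a spherical latent space up to an orthogonal map when positive pairs follow a von Mises-Fisher (vMF) law whose concentration matches the inverse temperature. Zaliaduonis et al. (2026) show that recovery fails for a sampler with restricted support, and propose that a full-support *diversity condition* is necessary. We prove that this condition is neither necessary nor sufficient, and replace it. The global minimizers of the standard asymptotic InfoNCE loss are exactly the orthogonal maps whenever (i) the linear functions are the features best preserved across a positive pair, and (ii) positives are on average at least as close as under the matched vMF law. The sampler need not have a density or be rotation invariant. For rotation-invariant samplers, the non-strict form of (i) is necessary, the threshold in (ii) is asymptotically sharp in high dimension, and a spectral gap gives exact recovery with finitely many negatives. The main tool is a global lower bound on the uniformity term in terms of the mean embedding.

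## 1. Introduction

Contrastive learning trains an encoder to tell related observations from unrelated ones. One explanation of its success is that the encoder inverts the process that generated the data. Zimmermann et al. (2021) proved this for a uniform latent variable on a sphere and a vMF conditional. Their argument requires the softmax model to reproduce the true conditional. For unit-norm embeddings, the concentration $\kappa$ and temperature $\tau$ must then satisfy $\kappa\tau=1$. Their experiments suggest that recovery is much more robust.

Zaliaduonis et al. (2026) attribute success or failure to the support of the conditional. They prove recovery in the matched vMF case without differentiability assumptions. They then show that if a fixed block of coordinates is never perturbed, a distorted map has lower loss than every orthogonal map. Their modified loss makes orthogonal maps optimal again, but not uniquely so.

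We show that recovery depends instead on which functions of the latent variable stay most correlated across a positive pair, and on how that correlation compares with the temperature. Our contributions are:

- **Recovery without a matched model.** We prove exact identifiability for the unmodified loss under a spectral *persistence condition* and an explicit temperature bound (Theorem 4.2). This covers every vMF law with $\kappa\tau\ge1$ and arbitrarily small spherical caps. Theorem 4.3 treats finitely many negatives.
- **Converses.** We extend the known failure theorem to every sampler with nonzero drift (Theorem 4.4). For rotation-invariant samplers, we characterize when orthogonal maps are optimal at some temperature, and locate the critical temperature up to a factor $1+o(1)$ as the dimension grows (Theorem 4.5).
- **A correction with uniqueness.** Choosing the frozen coordinates at random can make orthogonal maps the only minimizers, even though every conditional is supported on finitely many circles (Theorem 4.6).

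## 2. Related Work

**Identifiability by Matching Conditionals.** The recovery proofs of Zimmermann et al. (2021) and Zaliaduonis et al. (2026) equate the model conditional with the true one. Theorem 4.4 of the latter paper does not list $\kappa\tau=1$ as a hypothesis, but its proof needs it, and Section 5 shows that some restriction on $\kappa\tau$ is unavoidable. Rusak et al. (2025) handle anisotropic conditionals by adapting the similarity function. We keep the loss fixed and allow the model to be misspecified.

**Spectral Analyses.** The principle that alignment selects slowly varying features goes back to slow feature analysis (Wiskott & Sejnowski, 2002) and underlies the spectral contrastive loss (HaoChen et al., 2021). Klindt et al. (2026) use it to identify Gaussian latents. Nicollier et al. (2026) obtain exact and approximate orthogonal recovery on the sphere for Brownian positive pairs, under the constraint that embeddings are exactly uniform. Our treatment of alignment follows these works. InfoNCE imposes no such constraint, and can give up uniformity to gain alignment.

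**Alignment and Uniformity.** Wang & Isola (2020) introduced this decomposition of the loss and showed that the uniform law minimizes the second term. Zhao et al. (2026) expand that term near the uniform law and bound it above by kernel discrepancies. The argument closest to ours is that of Betser et al. (2026). They bound alignment using maximal correlation and the squared mean embedding, then offset the mean with an *added* entropy regularizer. We use the same balance and prove that InfoNCE's own uniformity term supplies the penalty.

**Partial Perturbations.** Pairs that differ in a random subset of factors were studied by Locatello et al. (2020) and von Kügelgen et al. (2021), with identifiability up to nonlinear maps of factors or blocks. We use this sampling idea to obtain an isometry.

## 3. Preliminaries

### 3.1 Learning Framework

Let $\mathcal Z=\mathbb S^{k-1}$, with uniform probability measure $\sigma$. An injective generative process $g$ and a normalized encoder $f$ define the *recovery map* $h=f\circ g:\mathcal Z\to\mathcal Z$. Maps that agree almost everywhere are identified. We call $h$ *orthogonal* if $h(z)=Qz$ with $Q\in O(k)$.

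We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of scalar or vector-valued $L^2(\sigma)$.

### 3.2 Samplers

A *sampler* is a law $P$ for a positive pair $(z,\tilde z)$ with both marginals equal to $\sigma$. It defines a self-adjoint contraction $T$ and a *mean cosine* $\lambda$ by

$$
\langle\varphi,T\varphi'\rangle=\tfrac12\mathbb E[\varphi(z)\varphi'(\tilde z)+\varphi'(z)\varphi(\tilde z)],
\qquad \lambda=\mathbb E[z^\top\tilde z].
$$

We have $T1=1$, and $T$ acts on vector-valued functions coordinatewise. The diversity condition of Zaliaduonis et al. (2026) asks that $\sigma\ll P(\cdot\mid z)$ for almost every $z$.

A sampler is *isotropic* if it is invariant under $(z,\tilde z)\mapsto(Qz,Q\tilde z)$ for all $Q\in O(k)$. In that case $T$ multiplies spherical harmonics of degree $n$ by a number $\lambda_n$, with $\lambda_1=\lambda$.

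Put $C_k(s)=\int e^{sz_1}d\sigma$ and $A_k=C_k'/C_k$. The vMF sampler with concentration $\kappa$ has conditional density $e^{\kappa z^\top\tilde z}/C_k(\kappa)$. Its mean cosine is $A_k(\kappa)$, which increases from $0$ to $1$. For any sampler with $0<\lambda<1$, define the *effective concentration* $\kappa_*$ by $A_k(\kappa_*)=\lambda$.

### 3.3 Persistence Condition

**Definition 3.1 (Persistence).** A sampler is *persistent* if

$$
\mathbb E[\varphi(z)\varphi(\tilde z)]\le\lambda\|\varphi\|^2
\qquad\text{for every mean-zero }\varphi\in L^2(\sigma).
$$

It is *strictly persistent* if, in addition, equality holds only for linear $\varphi$. Its *gap* $\gamma$ is the infimum of $\langle\varphi,(\lambda-T)\varphi\rangle$ over unit-norm $\varphi$ orthogonal to all affine functions.

Persistence says that no feature is more correlated across a pair than the latent coordinates are. For an isotropic sampler it means $\lambda_n\le\lambda_1$ for all $n\ge2$, and $\gamma=\lambda_1-\sup_{n\ge2}\lambda_n$.

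### 3.4 InfoNCE as Alignment and Uniformity

Let $\beta=1/\tau$ and $z^{(0)}=\tilde z$, and let $z^{(1)},\dots,z^{(M)}$ be the negatives. The InfoNCE loss (van den Oord et al., 2018) is

$$
\mathcal L_M(h)=\mathbb E\Big[-\beta h(z)^\top h(\tilde z)+\log\sum_{j=0}^M e^{\beta h(z)^\top h(z^{(j)})}\Big].
$$

Set $p(x,y)=e^{\beta x^\top y}/C_k(\beta)$. For independent uniform negatives, $\mathcal L_M(h)-\log(MC_k(\beta))$ converges as $M\to\infty$ (Wang & Isola, 2020) to

$$
\mathcal L(h)=-\beta\langle h,Th\rangle+\mathcal U(h_\#\sigma),
\qquad
\mathcal U(\mu)=\int\log\Big(\int p(x,y)\,d\mu(y)\Big)d\mu(x).
$$

Every orthogonal map has loss $\mathcal L(\mathrm{id})=-\beta\lambda$.

## 4. Theoretical Results

We assume throughout that:

- (A1) $k\ge3$, and both members of a positive pair are uniform on $\mathcal Z$;
- (A2) negatives are uniform, and independent of each other and of the pair;
- (A3) losses are minimized over all measurable maps $h:\mathcal Z\to\mathcal Z$.

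Define

$$
a=A_k(1/\tau),\qquad \theta=1-\frac{\tau ka}{1+a}.
$$

Appendix A.1 shows that $0<\theta<a$. In particular, **$\kappa_*\tau\ge1$ implies $\lambda>\theta$.**

### 4.1 Reconstruction Under Persistent Sampling

An encoder can improve alignment by moving all embeddings toward one point. Our first result bounds what this costs in uniformity.

**Theorem 4.1 (Uniformity Controls the Mean).** For every $\tau>0$ and every probability measure $\mu$ on $\mathcal Z$,

$$
\mathcal U(\mu)\ge\frac{ka}{1+a}\,\Big|\int x\,d\mu(x)\Big|^2 .
$$

*Proof.* See Appendix A.2.

*Proof sketch.* We rescale the kernel $p$ into a coupling of $\mu$ with itself. Two applications of Jensen's inequality reduce the claim to bounding the norm of an exponential function in the reproducing kernel Hilbert space of $p$. We bound that norm one harmonic degree at a time.

Every recovery map has a unique decomposition $h(z)=m+Bz+r(z)$, where $m\in\mathbb R^k$, $B\in\mathbb R^{k\times k}$, and $r$ is orthogonal to all affine functions.

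**Theorem 4.2 (Linear Identifiability Under Persistence).** For a persistent sampler, every recovery map satisfies

$$
\tau\big(\mathcal L(h)-\mathcal L(\mathrm{id})\big)\ge(\lambda-\theta)|m|^2+\langle r,(\lambda-T)r\rangle. \tag{1}
$$

Moreover:

1. If $\lambda\ge\theta$, all orthogonal maps are global minimizers.
2. If $\lambda>\theta$ and persistence is strict, they are the only global minimizers.
3. If $\Delta:=\min\{\gamma,\lambda-\theta\}>0$, then every $h$ satisfies

$$
\min_{Q\in O(k)}\|h-Qz\|^2\le\frac{(6k+13)\,\tau}{\Delta}\big(\mathcal L(h)-\mathcal L(\mathrm{id})\big). \tag{2}
$$

*Proof.* See Appendix A.2.

*Proof sketch.* Under persistence, only the constant part of $h$ can align better than the identity. It gains $\beta(1-\lambda)|m|^2$, and by Theorem 4.1 it costs at least $\beta(1-\theta)|m|^2$.

The quadratic growth in (2) is strong enough to survive the passage to finitely many negatives.

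**Theorem 4.3 (Exact Recovery With Finitely Many Negatives).** Let the sampler be isotropic with $\Delta>0$, and let

$$
M\ge 24(6k+13)(1+\beta)e^{4\beta}/\Delta .
$$

Then the global minimizers of $\mathcal L_M$ are exactly the orthogonal maps. Inequality (2) holds for $\mathcal L_M$ with twice the constant.

*Proof.* See Appendix A.3.

*Proof sketch.* The difference between the two excess losses is bounded below by $-O(1/M)$ times the squared distance to $O(k)$. Isotropy removes the term that would be linear in this distance.

### 4.2 Limits of Reconstruction

The *drift* of a sampler is the tangent vector field $(I-zz^\top)(T\,\mathrm{id})(z)$. For an exchangeable pair, it is the tangential part of $\mathbb E[\tilde z\mid z]$.

**Theorem 4.4 (Drift Prevents Recovery).** If the drift is not almost everywhere zero, then at every temperature some diffeomorphism of $\mathcal Z$ has lower loss $\mathcal L$ than all orthogonal maps.

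*Proof.* See Appendix A.4.

This extends Theorem 4.5 of Zaliaduonis et al. (2026), and the proof generalizes their first-order perturbation. Their sampler freezes $u$ in $z=(u,v)$. It is exchangeable and has $\mathbb E[\tilde z\mid z]=(u,c(|u|)v)$ with $c<1$, so its drift is nonzero.

For isotropic samplers, the hypotheses of Theorem 4.2 are close to necessary.

**Theorem 4.5 (Converse for Isotropic Sampling).** Let the sampler be isotropic.

1. Orthogonal maps minimize $\mathcal L$ at some temperature if and only if the sampler is persistent and $\lambda>0$.
2. There is an absolute constant $c_0$ with the following property. If $\lambda<1$ and orthogonal maps minimize $\mathcal L$ at a temperature $\tau\le1$, then

$$
\kappa_*\tau\ge1-c_0\sqrt{(\log k)/k}.
$$

*Proof.* See Appendix A.4.

*Proof sketch.* If $\lambda_n>\lambda_1$, a volume-preserving flow of harmonic degree $n$ improves alignment and leaves uniformity unchanged. If $\tau$ is too small, the encoder gains by concentrating its outputs around a pole.

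Thus, for strictly persistent isotropic samplers and $\tau\le1$, there is a transition at $\kappa_*\tau=1$. Recovery holds at and above this value in every dimension. It fails below $1-o(1)$ as $k\to\infty$, uniformly over samplers and temperatures.

### 4.3 Correcting the Sampler

Freezing a fixed set of coordinates creates drift, which can be removed by randomizing the set. The *random-mask sampler* chooses a pair $i<j$ uniformly, rotates $(z_i,z_j)$ by an independent angle $\alpha$ with a symmetric law, and freezes the other $k-2$ coordinates. Put

$$
\psi_1=1-\mathbb E\cos\alpha,\qquad \psi_2=\inf_{n\ge2}(1-\mathbb E\cos n\alpha).
$$

**Theorem 4.6 (Unique Recovery From Random Masks).** Suppose that $\psi_1>0$ and $\psi_2>\frac{4(k-1)}{k+2}\psi_1$. Then the random-mask sampler is strictly persistent, with $\lambda=1-2\psi_1/k$. If also $\lambda>\theta$, the global minimizers of $\mathcal L$ are exactly the orthogonal maps.

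For a von Mises angle of concentration $\kappa$, these hypotheses hold for every $k$ and $\tau$ once $\kappa$ is large enough. For $k=3$, it suffices that $\kappa\ge\max\{2,1/\tau\}$.

*Proof.* See Appendix A.5.

*Proof sketch.* We split functions by their parity in each coordinate. Odd parity forces nonzero frequencies in many coordinate planes. Functions even in every coordinate are controlled by the spectral gap of Kac's walk.

## 5. Examples

**Corollary 5.1 (Monotone Conditionals).** Suppose the conditional density is a nondecreasing, nonconstant function of $z^\top\tilde z\in(-1,1)$, and $\kappa_*\tau\ge1$. Then the orthogonal maps are exactly the global minimizers of $\mathcal L$, and of $\mathcal L_M$ for all sufficiently large $M$.

*Proof.* See Appendix A.5.

**Recovery Without Diversity.** The corollary applies to the uniform law on a cap $\{\tilde z:z^\top\tilde z\ge c\}$ whenever $a\le c<1$. These caps can have arbitrarily small measure.

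**Diversity Without Recovery.** For $0<\varepsilon<1/2$, consider the conditional $(1-\varepsilon)\,\mathrm{vMF}(z,\kappa)+\varepsilon\,\mathrm{vMF}(-z,\kappa)$. Its density is smooth and positive. It has $\lambda_1<1-2\varepsilon$ and, by (5) below, $\lambda_2>1-k/\kappa$. If $\kappa\ge k/(2\varepsilon)$, orthogonal maps are therefore suboptimal at every temperature.

**Mismatched vMF Laws.** For a vMF sampler, $\kappa_*=\kappa$, so recovery holds whenever $\kappa\tau\ge1$. For fixed $\kappa\tau<1$ and $\tau\le1$, it fails in all sufficiently high dimensions.

**One Frozen Coordinate.** Zaliaduonis et al. (2026) observe failure with $k=3$, $\tau=0.3$ and $\kappa=1/\tau$. The algorithm in their Appendix C freezes the first coordinate and rotates the other two by a von Mises angle. At these same parameters, Theorem 4.6 shows that drawing the frozen coordinate anew for each pair makes orthogonal maps the only minimizers of $\mathcal L$.

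## 6. Conclusion

Whether InfoNCE recovers a spherical latent space is not determined by the support of the conditional. Strict persistence and a high enough temperature suffice, with no matched model, added regularizer, or restriction on the encoder. For isotropic samplers, persistence is necessary and the temperature bound is asymptotically sharp.

**Limitations and future work.** We assume uniform marginals and equal latent and embedding dimensions. We do not determine the exact critical temperature in fixed dimension, or give a full converse for non-isotropic samplers. The bound on $M$ is exponential in $1/\tau$. All results concern global population optima, and we report no experiments.

## Impact Statement

This work is mathematical. It may inform the choice of augmentations and temperature, but its assumptions about latent variables should be checked before its guarantees are applied to real data.

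## Appendix A. Proofs

### A.1 Classical Facts

See Atkinson & Han (2012) for background on spherical harmonics. Write $[d]_j=d(d+2)\cdots(d+2j-2)$, with $[d]_0=1$. Then

$$
C_d(s)=\sum_{j\ge0}\frac{s^{2j}}{2^j j!\,[d]_j}\le e^{s^2/(2d)}. \tag{3}
$$

Let $Y_{n1},\dots,Y_{nN_n}$ be a real orthonormal basis of the degree-$n$ harmonics. We have $\sum_lY_{nl}(x)^2=N_n\le\binom{k+n-1}{n}\le[k]_n/n!$. The Funk-Hecke formula gives the uniformly convergent expansion

$$
e^{sx^\top y}=\sum_n b_n(s)\sum_lY_{nl}(x)Y_{nl}(y),
\qquad b_n(s)=\frac{s^nC_{k+2n}(s)}{[k]_n}. \tag{4}
$$

In terms of modified Bessel functions, $b_n/b_0=I_{k/2-1+n}/I_{k/2-1}$. These ratios are the eigenvalues of the vMF sampler with concentration $s$.

For $d\ge2$ we have $A_d=I_{d/2}/I_{d/2-1}$. Put $A_d^{(2)}=I_{d/2+1}/I_{d/2-1}$. The Bessel recurrence and the Turán inequality $I_\nu I_{\nu+2}<I_{\nu+1}^2$ for $\nu\ge0$ (Thiruvenkatachar & Nanjundiah, 1951) give, for $s>0$,

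$$
dA_d(s)=s\big(1-A_d^{(2)}(s)\big),\qquad 0<A_d^{(2)}(s)<A_d(s)^2. \tag{5}
$$

Hence $\theta=(a+A_k^{(2)}(\beta))/(1+a)$ lies in $(0,a)$.

Also, $A_d'=1-A_d^2-(d-1)A_d/s$ is a variance and so is positive. Let $\chi:[0,\infty)\to[0,1)$ be the inverse of $x\mapsto x/(1-x^2)$. Combining $A_d'>0$ with (5) gives

$$
\chi(s/d)\le A_d(s)\le\chi\big(s/(d-1)\big). \tag{6}
$$

Finally, let $G_n^k$ be the Gegenbauer polynomial of degree $n$ for $\mathbb S^{k-1}$, normalized by $G_n^k(1)=1$. An isotropic sampler has $\lambda_n=\mathbb E\,G_n^k(z^\top\tilde z)$. For $k\ge3$, $n\ge1$ and $|c|<1$, we have $|G_n^k(c)|<1$, $G_n^k(c)\to0$ as $n\to\infty$, and

$$
\int_c^1G_n^k(t)(1-t^2)^{(k-3)/2}dt=\frac{(1-c^2)^{(k-1)/2}}{k-1}\,G_{n-1}^{k+2}(c). \tag{7}
$$

### A.2 Proofs for Persistent Sampling

**Proof of Theorem 4.1.** The kernel $p$ is continuous and bounded away from zero, so both sides are weakly continuous in $\mu$. We may therefore take $\mu=\sum_i\mu_i\delta_{x_i}$ with finite support and all $\mu_i>0$. Put $m=\sum_i\mu_ix_i$ and $K_{ij}=p(x_i,x_j)$.

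**Step 1: Scaling the kernel.** This step uses matrix scaling (Sinkhorn, 1964) and an inequality of the type proved by Friedland & Karlin (1975). The function $\frac12c^\top Kc-\sum_i\mu_i\log c_i$ tends to infinity at the boundary of the positive orthant and at infinity. At a minimizer $c$,

$$
c_i(Kc)_i=\mu_i\quad\text{for all }i.
$$

Thus $\pi_{ij}=c_iK_{ij}c_j$ has both marginals equal to $\mu$, and $c^\top Kc=1$. By Jensen's inequality,

$$
\log(K\mu)_i=\log\frac{\mu_i}{c_i}+\log\sum_j\frac{\pi_{ij}}{\mu_i}\frac{\mu_j}{c_j}
\ge\log\frac{\mu_i}{c_i}+\sum_j\frac{\pi_{ij}}{\mu_i}\log\frac{\mu_j}{c_j}.
$$

Averaging with weights $\mu_i$ gives $\mathcal U(\mu)\ge2\sum_i\mu_i\log(\mu_i/c_i)$.

Choose a unit vector $y$ with $y^\top m=|m|$, and let $s\ge0$. A second use of Jensen's inequality gives

$$
\mathcal U(\mu)\ge2s|m|-2\sum_i\mu_i\log\frac{c_ie^{sy^\top x_i}}{\mu_i}
\ge2s|m|-2\log\sum_ic_ie^{sy^\top x_i}. \tag{8}
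$$

**Step 2: Passing to harmonics.** Put $a_n=b_n(\beta)/b_0(\beta)$ and $\hat c_{nl}=\sum_ic_iY_{nl}(x_i)$. By (4), $\sum_{n,l}a_n\hat c_{nl}^2=c^\top Kc=1$. The Cauchy-Schwarz inequality yields

$$
\Big(\sum_ic_ie^{sy^\top x_i}\Big)^2
=\Big(\sum_{n,l}b_n(s)Y_{nl}(y)\hat c_{nl}\Big)^2
\le\sum_n\frac{N_nb_n(s)^2}{a_n}. \tag{9}
$$

**Step 3: Summing the series.** Each term of the series in (3) is log-convex in $d$, so $d\mapsto C_d(\beta)$ is log-convex. Since $ka=\beta C_{k+2}(\beta)/C_k(\beta)$, it follows that

$$
a_n=\frac{\beta^n}{[k]_n}\frac{C_{k+2n}(\beta)}{C_k(\beta)}\ge\frac{(ka)^n}{[k]_n}.
$$

By (3) and (4), $b_n(s)^2\le s^{2n}e^{s^2/k}/[k]_n^2$. Using $N_n\le[k]_n/n!$, the right side of (9) is at most

$$
e^{s^2/k}\sum_n\frac{s^{2n}}{n!\,(ka)^n}=\exp\Big(\frac{1+a}{ka}s^2\Big).
$$

Therefore (8) gives $\mathcal U(\mu)\ge2s|m|-\frac{1+a}{ka}s^2$. Take $s=ka|m|/(1+a)$. ∎

**Proof of Theorem 4.2.**

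**Step 1: The excess loss.** The operator $\lambda-T$ preserves the mean-zero subspace and is positive semidefinite on it. By the definition of $\lambda$, $\sum_i\langle z_i,(\lambda-T)z_i\rangle=0$. Hence $\lambda-T$ annihilates every linear function. Since $\|h\|=1$ and $T1=1$,

$$
\lambda-\langle h,Th\rangle=\langle h,(\lambda-T)h\rangle=(\lambda-1)|m|^2+\langle r,(\lambda-T)r\rangle.
$$

Theorem 4.1 gives $\tau\,\mathcal U(h_\#\sigma)\ge(1-\theta)|m|^2$. Adding the two proves (1), and part 1 follows.

Under the hypotheses of part 2, a minimizer has $m=0$ and $r=0$. Then $|Bz|=1$ almost everywhere on the sphere, so $B\in O(k)$.

**Step 2: Distance to the orthogonal group.** Put $w=m+r$. By (1), $\Delta\|w\|^2\le\tau(\mathcal L(h)-\mathcal L(\mathrm{id}))$. It remains to find $Q\in O(k)$ with $\|h-Qz\|^2\le(6k+13)\|w\|^2$.

Choose coordinates in which $B=Q\operatorname{diag}(s_1,\dots,s_k)$, with $Q\in O(k)$ and $s_i\ge0$. Since $\|Bz\|\le\|h\|=1$, we have $\sum_is_i^2\le k$. Set

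$$
d_i=s_i^2-1,\qquad q(z)=|Bz|^2-1=\sum_id_iz_i^2,\qquad S=\Big(\sum_jd_j\Big)^2+2\sum_jd_j^2 .
$$

The fourth and sixth moments of $\sigma$ give $k(k+2)\|q\|^2=S$ and

$$
k(k+2)(k+4)\int q^2z_i^2\,d\sigma=\Big(\sum_jd_j+2d_i\Big)^2+2\sum_jd_j^2+4d_i^2\le6S,
$$

where we used $(x+2y)^2\le3x^2+6y^2$. Consequently $\int q^2|Bz|^2d\sigma\le6\|q\|^2$.

Since $|Bz+w|=1$, we have $|q|\le|w|(1+|Bz|)$ pointwise. Multiplying by $|q|$ and integrating gives $\|q\|^2\le(1+\sqrt6)\|w\|\|q\|$, so $\|q\|^2\le12\|w\|^2$. Therefore

$$
\|Bz-Qz\|^2=\frac1k\sum_i(s_i-1)^2\le\frac1k\sum_id_i^2\le\frac{k+2}2\|q\|^2\le6(k+2)\|w\|^2 .
$$

As $w$ is orthogonal to linear functions, $\|h-Qz\|^2\le(6k+13)\|w\|^2$. ∎

We will repeatedly use the following identity. If $T\phi=\lambda\phi$ and $\|h\|=1$, then

$$
\lambda-\langle h,Th\rangle=\langle h-\phi,(\lambda-T)(h-\phi)\rangle, \tag{10}
$$

and the right side has absolute value at most $2\|h-\phi\|^2$.

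### A.3 Proof for Finitely Many Negatives

**Proof of Theorem 4.3.** Both losses are invariant under $h\mapsto Qh$. We may thus assume that $\varepsilon=\|h-\mathrm{id}\|$ is the distance from $h$ to the orthogonal maps. Put $R=e^{2\beta}$ and note that $M\ge2R$.

For $t\in[0,1]$, define

$$
\delta(x,y)=\beta\big(h(x)^\top h(y)-x^\top y\big),\qquad s_t(x,y)=\beta x^\top y+t\delta(x,y),
$$

$$
w_j=e^{s_t(z,z^{(j)})},\qquad W=\sum_{j=0}^Mw_j,\qquad \bar w=\int e^{s_t(z,y)}d\sigma(y).
$$

Since $|s_t|\le\beta$, we have $w_j\le R\bar w$. With $D(t)=\mathbb E\log(W/\bar w)$,

$$
\mathcal L_M(h)-\mathcal L_M(\mathrm{id})=\mathcal L(h)-\mathcal L(\mathrm{id})+D(1)-D(0). \tag{11}
$$

All integrands are bounded, so we may differentiate under the expectation.

**Step 1: The first derivative.** Take $t=0$. Let $P_\beta=p\,(\sigma\otimes\sigma)$, and define a probability measure $\omega$ by

$$
\int F\,d\omega=\mathbb E\sum_{j=0}^M\frac{w_j}{W}F(z,z^{(j)}).
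$$

Both are isotropic samplers, and $D'(0)=\int\delta\,d\omega-\int\delta\,dP_\beta$. Jensen's inequality gives

$$
\mathbb E[W^{-1}\mid z,z^{(0)},z^{(1)}]\ge\frac1{(M-1+2R)\bar w}.
$$

Keeping only the $M$ negatives in the definition of $\omega$, we obtain $\omega\ge(1-\eta)P_\beta$ with $\eta=2R/M$. Thus $\omega=(1-\eta)P_\beta+\eta\omega'$ for an isotropic sampler $\omega'$.

By (10) with $\phi=\mathrm{id}$, the integral of $\delta$ against any isotropic sampler has absolute value at most $2\beta\varepsilon^2$. Hence

$$
|D'(0)|\le8R\beta\varepsilon^2/M.
$$

**Step 2: The second derivative.** Let $v_t(z)$ be the variance of $\delta(z,y)$ when $y$ has density $e^{s_t(z,y)}/\bar w$. Writing $\delta_j=\delta(z,z^{(j)})$, we have

$$
D''(t)=\mathbb E\sum_{0\le i<j\le M}\frac{w_iw_j(\delta_i-\delta_j)^2}{W^2}-\mathbb E\,v_t(z).
$$

Discard the terms with $i=0$. For the others, use

$$
\mathbb E[W^{-2}\mid z,z^{(0)},z^{(i)},z^{(j)}]\ge\frac1{(M-2+3R)^2\bar w^2},
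\qquad
\mathbb E[w_iw_j(\delta_i-\delta_j)^2\mid z]=2\bar w^2v_t(z).
$$

This gives

$$
D''(t)\ge\Big(\frac{M(M-1)}{(M-2+3R)^2}-1\Big)\mathbb E\,v_t\ge-\frac{6R}M\,\mathbb E\,v_t.
$$

Since $|\delta(x,y)|\le\beta(|h(x)-x|+|h(y)-y|)$, we have $\mathbb E\,v_t\le R\iint\delta^2d\sigma\,d\sigma\le4R\beta^2\varepsilon^2$.

**Step 3: Conclusion.** Taylor's formula and the hypothesis on $M$ give

$$
D(1)-D(0)\ge-\frac{8R+12\beta R^2}{M}\beta\varepsilon^2\ge-\frac{\beta\Delta\varepsilon^2}{2(6k+13)}.
$$

By (2) and (11), $\mathcal L_M(h)-\mathcal L_M(\mathrm{id})\ge\beta\Delta\varepsilon^2/(2(6k+13))$. ∎

### A.4 Proofs for the Limits of Reconstruction

Let $V$ be a smooth tangent vector field with flow $h_t$. Then $h_t=\mathrm{id}+tV+O(t^2)$, and $(h_t)_\#\sigma$ has density $\rho_t=1-t\operatorname{div}V+O(t^2)$, both uniformly. The function $x\mapsto\int p(x,y)\rho_t(y)d\sigma(y)$ is a probability density. Gibbs' inequality therefore gives

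$$
\mathcal U((h_t)_\#\sigma)\le\int\rho_t\log\rho_t\,d\sigma=\tfrac{t^2}2\|\operatorname{div}V\|^2+O(t^3). \tag{12}
$$

**Proof of Theorem 4.4.** Smooth tangent fields are dense among square-integrable ones, so we can choose $V$ with $\langle V,T\,\mathrm{id}\rangle>0$. By (12),

$$
\mathcal L(h_t)-\mathcal L(\mathrm{id})\le-2\beta t\langle V,T\,\mathrm{id}\rangle+O(t^2),
$$

which is negative for small $t>0$. ∎

If the sampler is isotropic and the identity is a minimizer, then (10) and (12) imply

$$
\beta\langle V,(\lambda-T)V\rangle+\tfrac12\|\operatorname{div}V\|^2\ge0
\quad\text{for every smooth tangent }V. \tag{13}
$$

**Proof of Theorem 4.5, part 1.** Sufficiency follows from Theorem 4.2, because $\theta<a\to0$ as $\tau\to\infty$.

Conversely, suppose the identity is a minimizer. A constant map has loss $-\log C_k(\beta)$, so

$$
\beta\lambda\ge\log C_k(\beta)>0. \tag{14}
$$

For $n\ge2$, put $\zeta=z_1+\mathrm iz_2$ and

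$$
V=\operatorname{Re}\big[\zeta^ne_3-\zeta^{n-1}z_3(e_1+\mathrm ie_2)\big].
$$

This field is nonzero, and its components are homogeneous harmonic polynomials of degree $n$. It satisfies $z^\top V=0$ throughout $\mathbb R^k$. Its Euclidean divergence vanishes because $(\partial_1+\mathrm i\partial_2)\zeta=0$. Its divergence on the sphere therefore vanishes too. Now (13) gives $\lambda\ge\lambda_n$. ∎

**Proof of Theorem 4.5, part 2.** By increasing $c_0$, we may assume that $k$ exceeds any given absolute constant. By (14), $\lambda>0$. Put $\xi=\lambda/(1-\lambda^2)$, so that $\chi(\xi)=\lambda$. By (6), $\kappa_*\ge(k-1)\xi$. It suffices to prove, with an absolute implied constant, that

$$
\beta\le\Big(1+O\big(\sqrt{(\log k)/k}\big)\Big)k\xi. \tag{15}
$$

**Case 1: $1-\lambda^2\le1/k$.** Take $V=e_1-z_1z$, which has $\operatorname{div}V=-(k-1)z_1$. Its harmonic components have degrees $0$ and $2$, with squared norms $(k-1)^2/k^2$ and $(k-1)/k^2$. Thus (13) becomes

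$$
\beta\Big(1-\lambda-\frac{\lambda-\lambda_2}{k-1}\Big)\le\frac k2 .
$$

Since $1-G_2^k(t)=k(1-t^2)/(k-1)\le3(1-t)$, we have $\lambda-\lambda_2\le2(1-\lambda)$. Using $\lambda\ge1-1/k$, we obtain

$$
\beta\le\frac{k-1}{k-3}\cdot\frac{1+\lambda}{2\lambda}\cdot k\xi=(1+O(1/k))\,k\xi .
$$

**Case 2: $1-\lambda^2>1/k$.** The function $\log C_k$ is convex and vanishes at zero. As $\beta\ge1$, (14) and (3) give

$$
\lambda\ge\log C_k(1)\ge\log\big(1+\tfrac1{2k}\big)\ge\tfrac1{3k}.
$$

Considering $\lambda\le1/2$ and $\lambda>1/2$ separately, we get $\lambda(1-\lambda^2)\ge1/(4k)$.

Suppose that $\beta\ge(1+\varepsilon)k\xi$ for some $\varepsilon\in(0,1]$. We build a competitor that uses one constant coordinate to change its effective temperature, a device that also appears in Vock et al. (2026). Write $z=(z_1,v)$, $\hat v=v/|v|$ and $b=(k-2)\xi<\beta$, and define

$$
h(z)=\big(\sqrt{1-b/\beta},\ \sqrt{b/\beta}\,\hat v\big).
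$$

Since $\hat v$ is uniform on $\mathbb S^{k-2}$, the inequality $\mathcal L(\mathrm{id})\le\mathcal L(h)$ reads

$$
-\beta\lambda+\log C_k(\beta)\le-b\langle\hat v,T\hat v\rangle+\log C_{k-1}(b). \tag{16}
$$

By (10) with $\phi=v$,

$$
\lambda-\langle\hat v,T\hat v\rangle\le2\|\hat v-v\|^2\le2\int z_1^4\,d\sigma\le6/k^2 .
$$

Let $\Phi(x)=\int_0^x\chi$. Integrating (6) gives $\log C_k(\beta)\ge k\Phi(\beta/k)$ and $\log C_{k-1}(b)\le(k-2)\Phi(\xi)$. Integration by parts gives $\Phi(\xi)-\lambda\xi=\frac12\log(1-\lambda^2)$. Substituting these into (16) yields

$$
k\int_\xi^{\beta/k}(\chi(x)-\lambda)\,dx\le-\log(1-\lambda^2)+\frac{6\xi}k. \tag{17}
$$

On $[\xi,2\xi]$ we have $\chi'(x)=\chi^2/(x^2(1+\chi^2))\ge\lambda^2/(8\xi^2)$. The left side of (17) is therefore at least $k\varepsilon^2\lambda^2/16$.

The function $-\log(1-x)/x$ is increasing, so $-\log(1-\lambda^2)\le2\lambda^2\log k$. The bound $\lambda(1-\lambda^2)\ge1/(4k)$ gives $6\xi/k\le24\lambda^2$. Hence

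$$
\varepsilon^2\le32(\log k+12)/k .
$$

For large $k$, the value $\varepsilon=6\sqrt{(\log k+12)/k}$ is at most $1$ and violates this bound. Thus $\beta<(1+\varepsilon)k\xi$ for that value, which proves (15). ∎

### A.5 Proofs for Random Masks and Monotone Conditionals

Let $\Pi_{ij}$ average a function over rotations in the $(i,j)$ plane. We use the spectral gap theorem for Kac's walk (Carlen et al., 2003; Maslen, 2003). It states that $\binom k2^{-1}\sum_{i<j}\Pi_{ij}$ has spectral gap $(k+2)/(2k(k-1))$ on $L^2(\sigma)$. Equivalently,

$$
\sum_{i<j}\langle\varphi,(I-\Pi_{ij})\varphi\rangle\ge\frac{k+2}4\|\varphi\|^2
\qquad\text{for mean-zero }\varphi. \tag{18}
$$

**Proof of Theorem 4.6.** We have $\lambda=1-\psi_1\mathbb E(z_i^2+z_j^2)=1-2\psi_1/k$. The hypothesis implies $\psi_2>\psi_1$. Write

$$
H=\binom k2(I-T)=\sum_{i<j}H_{ij},
$$

where $H_{ij}$ multiplies angular frequency $n$ in the $(i,j)$ plane by $1-\mathbb E\cos n\alpha$. Strict persistence is the statement that

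$$
\langle\varphi,H\varphi\rangle\ge(k-1)\psi_1\|\varphi\|^2
$$

for mean-zero $\varphi$, with equality only for linear $\varphi$.

Because $\alpha$ is symmetric, $H$ commutes with every coordinate sign change. It therefore suffices to treat a nonzero mean-zero $\varphi$ that is odd in the coordinates of a set $J$ and even in the others.

**Case $J=\varnothing$.** Only even frequencies occur in each plane. By (18),

$$
\langle\varphi,H\varphi\rangle\ge\psi_2\frac{k+2}4\|\varphi\|^2>(k-1)\psi_1\|\varphi\|^2 .
$$

**Case $|J|\ge2$.** If $\{i,j\}$ meets $J$, then $\Pi_{ij}\varphi=0$, so this pair contributes at least $\psi_1\|\varphi\|^2$. There are at least $2k-3>k-1$ such pairs, and the inequality is strict.

**Case $|J|=1$.** Say $J=\{1\}$. The $k-1$ pairs containing $1$ give the inequality. Equality forces $H_{ij}\varphi=0$, and hence $\Pi_{ij}\varphi=\varphi$, for all $2\le i<j$. These plane rotations generate $SO(k-1)$, so $\varphi=F(z_1)$.

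Equality also forces $\varphi$ to have only frequencies $\pm1$ in the $(1,2)$ plane. Thus $F(\rho\cos t)=c(\rho)\cos t$ for almost every $\rho\in(0,1)$ and almost every $t$. It follows that $F(x)/x$ is almost everywhere constant on $(-\rho,\rho)$ for almost every $\rho$, so $F$ is linear.

This proves strict persistence, and Theorem 4.2 gives the claim about minimizers.

For a von Mises angle, $\mathbb E\cos n\alpha=I_n(\kappa)/I_0(\kappa)$. This ratio decreases in $n$, and for fixed $n$ it equals $1-n^2/(2\kappa)+O(\kappa^{-2})$. As $\kappa\to\infty$, we get $\psi_2/\psi_1\to4>4(k-1)/(k+2)$ and $\lambda\to1>\theta$.

Finally, let $k=3$ and $\kappa\ge\max\{2,1/\tau\}$. By (5) and (6),

$$
\frac{\psi_2}{\psi_1}>1+A_2(\kappa)\ge1+\chi(1)=\frac{1+\sqrt5}2>\frac85,
$$

$$
\lambda\ge A_2(\kappa)\ge\chi(\kappa/2)\ge A_3(\kappa)\ge a>\theta .
$$

Both hypotheses therefore hold. ∎

**Proof of Corollary 5.1.** By the layer-cake formula, the conditional is a mixture of uniform laws on caps $\{\tilde z:z^\top\tilde z\ge c\}$ with $-1\le c<1$. Since the density is nonconstant, the values $c>-1$ receive positive weight.

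The cap with $c=-1$ has $\lambda_n=0$ for all $n\ge1$. For any other cap, (7) gives $\lambda_1>0$ and

$$
\lambda_n=\lambda_1G_{n-1}^{k+2}(c)<\lambda_1\qquad(n\ge2).
$$

The mixture therefore has $\lambda_1>0$ and $\lambda_n<\lambda_1$ for every $n\ge2$. Dominated convergence gives $\lambda_n\to0$, so $\gamma>0$. Since $\kappa_*\tau\ge1$ implies $\lambda>\theta$, Theorems 4.2 and 4.3 apply. ∎
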